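# On Mixing in Pointwise Control of Continuum Swarms: The Error Envelope as an Invariant Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emerick, Chhatoi, and Bamieh recently characterized weak attractivity of the linearized error dynamics of a pointwise swarm controller in terms of mixing. We give a short, elementary proof of their theorem. We work under their standing assumptions, imposed for all admissible initial states. These include time-uniform density bounds, a bi-Lipschitz flow, and a linearization remainder which is small in $H^{-1}$. Under them, the supremum over time of one error trajectory is a positive invariant density, and subtracting this density proves the theorem. No compactness argument is needed, and the regularity of the limiting measure becomes a conclusion instead of a hypothesis. The argument also closes a gap in the original proof, which we exhibit with a planar example.

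**Index Terms:** Continuity equation, decentralized control, distributed-parameter systems, invariant measures, mixing

## I. Introduction

A very large robotic swarm can be modeled as a density which is carried by a controlled velocity field. The most decentralized feedback laws in this model are *pointwise*: the velocity at a location depends only on that location and on the values of the swarm and target densities there. To first order, such a law moves the error around without dissipating it. The error can then vanish only weakly, as its positive and negative parts are brought close together.

The main theorem of [1] (Theorem 19, stated rigorously in Appendix E there) makes this precise. It asserts, under a list of standing assumptions, that all zero-mean errors decay weakly if and only if all probability densities converge to one invariant measure. It also relates these properties to mixing, under absolute continuity conditions on the measure. The proof consists of an application of Prokhorov's theorem and four separate computations. Prokhorov's theorem supplies only a limit point, however, and the argument goes on to treat this point as a limit. We know of no other proof.

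Our approach is to write down the invariant measure first. Its ingredients have classical counterparts. The description of mixing through transported densities is standard [2, Ch. 4], and the version closest to ours is in [3, Definition 10 and Remark 14]. Taking a supremum along orbits is a familiar way to solve a cohomological equation with a bounded cocycle, the equation for an invariant density being one instance [4, Secs. 2.9 and 5.1]. Our Lemma 4 is an $H^{-1}$ analogue of the fact that a Fréchet differentiable superposition operator on $L^2$ is affine [5]. Our example slows a flow near a set of equilibria, a device also used in [3, Proposition 21]. None of these results is invoked in the proofs.

This paper contributes 1) a proof of the mixing theorem, under the assumptions of [1] as restated in Assumption 2, from an explicit invariant density and one identity, and 2) an example showing that the flow hypothesis, on which the original proof relies, is not sufficient by itself.

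Section II sets up the model, and Section III gives the example. Section IV states the theorem and its two lemmas, and Section V concludes. Complete proofs are in the Appendix. The theorem depends only on Appendices B and C.

## II. Problem Formulation and Assumptions

### A. Pointwise Controllers and Error Dynamics

Let $\Omega\subset\mathbb R^n$ be a compact convex domain with smooth boundary, and let $\mu$ be a target probability density on $\Omega$. A pointwise controller $k$ produces the closed loop
$$
\partial_t\rho_t=-\nabla\cdot\big(\rho_t\,k(x,\rho_t,\mu)\big), \tag{1}
$$
understood weakly, with no flux through $\partial\Omega$. When $\mu$ is a fixed point, the error $e_t=\rho_t-\mu$ satisfies
$$
\partial_te_t=-\nabla\cdot(e_t\,b)+R(e_t),\qquad R(e):=-\nabla\cdot N(x,e(x)), \tag{2}
$$
where, with $\mu=\mu(x)$,
$$
\begin{aligned}
b(x)&:=k(x,\mu,\mu)+\mu\,\partial_\rho k(x,\mu,\mu),\\
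N(x,s)&:=(\mu+s)\,k(x,\mu+s,\mu)-\mu\,k(x,\mu,\mu)-s\,b(x).
\end{aligned}
$$
Dropping the remainder $R$ gives the *linearized dynamics*
$$
\partial_te_t=-\nabla\cdot(e_t\,b). \tag{3}
$$
If $\phi_t$ is the flow of $b$, then (3) is solved by $e_t=P_te_0$, where $P_t:=(\phi_t)_\#$ is the pushforward. Explicitly, $\langle f,P_t\sigma\rangle=\langle f\circ\phi_t,\sigma\rangle$, with $\langle f,\sigma\rangle:=\int f\,d\sigma$. The operators $P_t$ form a linear semigroup which preserves mass and does not increase total variation.

We identify absolutely continuous measures with their densities. We write $\sigma_t\rightharpoonup\sigma$ if $\langle f,\sigma_t\rangle\to\langle f,\sigma\rangle$ as $t\to\infty$ for all $f\in C(\Omega)$, and we set $\|u\|_{H^{-1}}:=\sup\{\langle f,u\rangle:\|\nabla f\|_{L^2(\Omega)}\le1\}$.

**Definition 1 (Mixing).** Let $m$ be a probability measure which is invariant, meaning $P_tm=m$ for all $t\ge0$. The field $b$ is *mixing with respect to $m$* if, for all $f,g\in C(\Omega)$,
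$$
\int f\,(g\circ\phi_t^{-1})\,dm\;\to\;\int f\,dm\int g\,dm .
$$

### B. Standing Assumptions

Fix an interval $I\subset(0,\infty)$ whose interior contains the range of $\mu$. A probability density is *admissible* if it is continuous and takes values in $I$. A compact $I$ corresponds to density bounds fixed in advance, while $I=(0,\infty)$ lets the bounds depend on the solution. The following conditions come from the standing assumption in [1, Appendix C], whose item numbers are given in brackets.

**Assumption 2.**

- (a) The target $\mu$ is admissible and is a fixed point of (1). [Items 3, 8]
- (b) For each admissible $\rho$, the functions $k(x,\rho(x),\mu(x))$ and $\partial_\rho k(x,\rho(x),\mu(x))$ are continuous in $x$. For each $x$, the map $r\mapsto k(x,r,\mu(x))$ is $C^1$. [Items 4, 5]
- (c) Equations (1) and (3) are well-posed. Solutions of (1) remain admissible, and each is bounded uniformly in time. [Items 3, 6]
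- (d) The flow of $b$ is globally defined, and each $\phi_t$ is a bi-Lipschitz homeomorphism of $\Omega$. [Item 7]
- (e) Solutions of (1) satisfy $\|R(e_t)\|_{H^{-1}}=o(\|e_t\|_{H^{-1}})$, uniformly on each time interval $[0,T]$. [Item 9]

The assumption in [1] does not name the initial states to which (c) and (e) apply. We take them to be all admissible densities. Our proof of the theorem needs only those in an arbitrarily small $H^{-1}$-neighborhood of $\mu$, which are also the ones needed for the linearization argument in [1, Lemma 15]. The next section shows that the theorem would be false if the bounds were required of just one solution.

## III. Example: Attractivity Without a Limit

Weak decay of all zero-mean errors means that any two transported probability densities approach each other. This leaves open the possibility that they wander together forever.

Let $\Omega$ be the disc $|z|\le3$ in the plane, with $z=(x,y)$. Choose a smooth $\chi:\mathbb R^2\to[0,1]$ which equals $1$ for $|z|\le2$ and is positive exactly when $|z|<3$. Put $b=0$ on the line $y=0$, and elsewhere put
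$$
b=\chi\,y^2\,w,\qquad w(x,y)=\big(-x+\sin\log|y|-\cos\log|y|,\;-y\big). \tag{4}
$$

**Proposition 3.** *The field (4) satisfies Assumption 2(d), and $P_te_0\rightharpoonup0$ for every zero-mean $e_0\in L^1(\Omega)$. However, $P_t\nu_0$ has no weak limit for any probability density $\nu_0$.*

*Sketch of Proof.* Almost every trajectory is asymptotic to the same moving point, which oscillates ever more slowly along a segment. Appendix A contains the computation. ∎

This field arises from the controller $k=(1-\mu/\rho)\,b$, for which $N=0$. Thus all of Assumption 2 holds except the density bounds in (c), and even these hold along the solution $\rho_t\equiv\mu$. Any proof of the mixing theorem must therefore use the bounds, and the proof in [1] does not.

## IV. Attractivity and Mixing for Pointwise Controllers

### A. Exactness of the Linearization

The density bounds concern (1), whereas the theorem concerns (3). The first lemma lets us pass between the two. It has no counterpart in [1] and serves only to make the bounds available.

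**Lemma 4.** *Under Assumption 2, $\rho_t-\mu=P_t(\rho_0-\mu)$ for every admissible $\rho_0$.*

*Sketch of Proof.* A narrow zero-mean bump is small in $H^{-1}$ whatever its height. Testing (e) on such bumps forces $N=0$. The details are in Appendix B. ∎

### B. The Error Envelope

**Lemma 5.** *Under Assumption 2, there is an invariant probability density $\pi_*$ which is bounded and almost everywhere positive.*

*Sketch of Proof.* Take the envelope $q=\sup_t|e_t|$ of one error trajectory with $e_0\ne0$ almost everywhere. Transport only removes early times from the supremum, so $P_sq\le q$. Since mass is conserved, equality holds. The details are in Appendix C. ∎

### C. The Mixing Theorem

**Theorem 6.** *Under Assumption 2, the following are equivalent:*

1. *$P_te_0\rightharpoonup0$ for every zero-mean $e_0\in L^1(\Omega)$.*
2. *There is an invariant probability measure $\pi$, necessarily unique, such that $P_t\nu_0\rightharpoonup\pi$ for every probability density $\nu_0$.*
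3. *The field $b$ is mixing with respect to an invariant probability measure equivalent to Lebesgue measure.*

*In addition:*

- *(i) If these conditions hold, then $\pi$ has a bounded, almost everywhere positive density, and $b$ is mixing with respect to $\pi$.*
- *(ii) If $b$ is mixing with respect to an invariant probability measure $\pi'$ which dominates Lebesgue measure, then these conditions hold and $\pi=\pi'$.*

*Sketch of Proof.* Any density becomes a zero-mean error once a multiple of $\pi_*$ is subtracted, and $\pi_*$ does not move. Appendix C gives the full argument. ∎

The theorem of [1] consists of the equivalence of 1) and 2), statement (ii), and the mixing claim in (i) under the extra hypothesis that $\pi$ is absolutely continuous. Theorem 6 removes that hypothesis, and condition 3) identifies which invariant measures are "sufficiently regular" in the informal statement of [1]. We also recover [1, Corollary 21], without needing a convergence rate.

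**Corollary 7.** *Under Assumption 2, local and global attractivity of $\mu$ for (1), among admissible densities and in the Wasserstein distance $W_2$, are each equivalent to conditions 1)–3). In particular, local exponential stability in $W_2$ requires $b$ to be mixing.*

## V. Conclusion

Under Assumption 2, the envelope of a single error trajectory is an invariant density, and the mixing theorem follows by linearity. Proposition 3 shows that the density bounds cannot simply be dropped. Lemma 4 also shows that the remainder condition is restrictive, since it permits only fluxes which are affine in the density. Closed loops with nonlinear fluxes are not covered by the theorem.

## Appendix

Each proof below is headed by the number, in parentheses, of the corresponding statement in the main text.

### A. Analysis of the Example

**(Proposition 3.)** *Proof.* The functions $y^2\sin\log|y|$ and $y^2\cos\log|y|$ are $C^1$ when extended by zero. Hence $b$ is $C^1$ and vanishes outside the open disc, which gives (d).

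Fix an interior point $z_0=(x_0,y_0)$ with $y_0\ne0$. Its orbit under $w$ is
$$
y=y_0e^{-\tau},\qquad x=\sin\log|y|+ce^{-\tau}
$$
for a constant $c$. For $|z|\ge2$ we have $z\cdot w\le-|z|^2+\sqrt2\,|z|<-1$. So this orbit remains in the open disc and eventually stays in $|z|\le2$.

The orbit under $b$ follows the same curve with $d\tau/dt=\chi y^2$. This rate is a positive, bounded, continuous function of $\tau$, so $\tau\to\infty$ as $t\to\infty$. For large $t$ we therefore have $\dot y=-y^3$, so that $y^{-2}=2t+\text{const}$ and $\log|y|=-\frac12\log(2t)+o(1)$. It follows that
$$
\phi_t(z_0)-\gamma(t)\to0,\qquad \gamma(t):=\big(-\sin(\tfrac12\log(2t)),\,0\big).
$$
By uniform continuity and dominated convergence,
$$
\langle f,P_t\sigma\rangle-\sigma(\Omega)\,f(\gamma(t))\to0
$$
for all $f\in C(\Omega)$ and $\sigma\in L^1(\Omega)$. The case $\sigma(\Omega)=0$ gives weak attractivity. The case $\sigma(\Omega)=1$, $f(x,y)=x$, shows that no limit exists. ∎

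### B. Analysis of the Error Dynamics

By (b), the function $N$ is $C^1$ in $s$, and it is jointly continuous wherever $\mu(x)+s$ is interior to $I$.¹

**(Lemma 4.)** *Proof.* Fix an interior point $x_0\in\Omega$, and let $J:=\operatorname{int}I-\mu(x_0)$, an open interval containing $0$. Take $h,\psi\in C_c^\infty(\mathbb R^n)$, where $h$ has zero integral and values in $J$. Write $h_\varepsilon(x):=h((x-x_0)/\varepsilon)$, and define $\psi_\varepsilon$ likewise. For small $\varepsilon$, the density $\mu+h_\varepsilon$ is admissible.

Since $h_\varepsilon$ has zero mean on a ball of radius $O(\varepsilon)$ containing its support, Poincaré's inequality on that ball gives
$$
\|h_\varepsilon\|_{H^{-1}}\le C\varepsilon\|h_\varepsilon\|_{L^2}=O(\varepsilon^{n/2+1}).
$$
By (e) at $t=0$, we also have $\|R(h_\varepsilon)\|_{H^{-1}}=O(\varepsilon^{n/2+1})$. As $\|\nabla\psi_\varepsilon\|_{L^2}=O(\varepsilon^{n/2-1})$,
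$$
\int N(x_0+\varepsilon y,h(y))\cdot\nabla\psi(y)\,dy=\varepsilon^{1-n}\langle\psi_\varepsilon,R(h_\varepsilon)\rangle=O(\varepsilon).
$$
Letting $\varepsilon\to0$ shows that the $C^1$ field $y\mapsto N(x_0,h(y))$ is divergence-free. At $y=0$, this reads
$$
\partial_sN(x_0,h(0))\cdot\nabla h(0)=0 .
$$
The values $h(0)\in J$ and $\nabla h(0)\in\mathbb R^n$ are arbitrary: cut off an affine function near the origin, and cancel its integral with a low, wide bump elsewhere. Hence $N(x_0,\cdot)$ is constant on $J$, and it equals $N(x_0,0)=0$. By continuity, $N(x_0,s)=0$ whenever $\mu(x_0)+s\in I$.

Thus (2) reduces to (3) along admissible solutions, and uniqueness in (c) gives the claim. ∎

¹ Suppose $(x_j,r_j)\to(x,r)$ with $r\in\operatorname{int}I$. Along a subsequence, either $x_j=x$ for all $j$, or the $x_j$ are distinct and different from $x$. In the first case, use continuity of $k$ in its second argument. In the second, a tail of the sequence lies on the graph of an admissible density, obtained by continuous interpolation near $x$ and a small mass correction elsewhere. In both cases (b) gives $k(x_j,r_j,\mu(x_j))\to k(x,r,\mu(x))$.

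### C. Invariant Density and Mixing

**(Lemma 5.)** *Proof.* Let $e_0(x):=\delta(x_1-\bar x_1)$, where $\bar x_1$ is the average of the first coordinate over $\Omega$ and $\delta>0$ is small enough that $\mu+e_0$ is admissible. By Lemma 4 and (c), $e_t=P_te_0$ is bounded uniformly in time. Therefore
$$
q:=\sup_{t\in\mathbb Q,\;t\ge0}|e_t|
$$
is bounded and measurable, and $q\ge|e_0|>0$ almost everywhere.

By (d) and a change of variables, $P_su=(u\circ\phi_s^{-1})\,|\det D\phi_s^{-1}|$. So $P_s$ commutes with absolute values and countable suprema, and for rational $s\ge0$,
$$
P_sq=\sup_{t\in\mathbb Q,\;t\ge0}|e_{t+s}|\le q .
$$
Both sides have the same finite integral, so $P_sq=q$. This extends to all $s\ge0$ because $s\mapsto\langle f\circ\phi_s,q\rangle$ is continuous for each $f\in C(\Omega)$. Take $\pi_*:=q/\int q$. ∎

**(Theorem 6.)** *Proof.* For an invariant probability measure $m$, mixing is equivalent to
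$$
P_t\sigma\rightharpoonup\sigma(\Omega)\,m\qquad\text{for every finite signed measure }\sigma\ll m. \tag{5}
$$
Indeed, $P_t(gm)=(g\circ\phi_t^{-1})\,m$, so Definition 1 is (5) for $\sigma=gm$ with $g$ continuous. The general case follows because $C(\Omega)$ is dense in $L^1(m)$ and $P_t$ does not increase total variation.

*1) ⇒ 3).* For $\sigma\ll\pi_*$, condition 1) gives
$$
P_t\sigma-\sigma(\Omega)\,\pi_*=P_t\big(\sigma-\sigma(\Omega)\,\pi_*\big)\rightharpoonup0 ,
$$
which is (5) with $m=\pi_*$.

*3) ⇒ 2), and (ii).* If $b$ is mixing with respect to a measure $\pi'$ dominating Lebesgue measure, then (5) applies to every probability density. This is 2) with $\pi=\pi'$.

*2) ⇒ 1).* The positive and negative parts of $e_0$ have equal mass, so their evolutions converge to the same multiple of $\pi$.

*(i).* Taking $\nu_0=\pi_*$ in 2) gives $\pi=\pi_*$, and we have shown that 1) makes $b$ mixing with respect to $\pi_*$. ∎

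**(Corollary 7.)** *Proof.* For probability measures on a compact set, convergence in $W_2$ is equivalent to weak convergence [6, Theorem 5.10]. By Lemma 4, condition 1) therefore gives global attractivity, and hence local attractivity.

Conversely, assume local attractivity, and let $e_0$ be continuous with zero mean. For small $\delta>0$, the density $\mu+\delta e_0$ is admissible and close to $\mu$ in $W_2$. Lemma 4 then gives $P_te_0\rightharpoonup0$. Such $e_0$ are dense among the zero-mean functions in $L^1(\Omega)$, on which each $P_t$ is a contraction, so 1) holds. ∎
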